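# A Short Convergence Proof for Relaxed Gradient Descent on Strongly Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Andrei's error bound for relaxed gradient descent with backtracking, with the original constants. The function is assumed convex and twice continuously differentiable, and its Hessian is bounded between two positive constants on the initial sublevel set only. The proof uses a single Taylor identity and applies it at just one point of the search ray, the last one that passes the Armijo test. Under the same assumptions, the identity also gives linear convergence of Andrei's second algorithm, which uses a scalar approximation of the Hessian.

Two examples show that the companion statements on accumulation points of the relaxation parameters and on backtracking exponents need qualification. We prove both in corrected form.

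**Keywords:** relaxed gradient descent, backtracking, strong convexity, linear convergence

## 1. Introduction

Since Cauchy [5], much of the work on the gradient method has concerned the length of the step. Armijo [2] replaced exact minimization along the ray by a test of sufficient decrease. Barzilai and Borwein [3] obtained the step from a scalar secant equation, and Raydan and Svaiter [11] studied random relaxation of the exact step on quadratics. Andrei [1] proposed two methods for general functions. The first, RGD, multiplies the backtracking step by a random number in $(0,1)$. The second, NA, starts the backtracking from the reciprocal of an estimated curvature. The main convergence result of [1], its Theorem 2, is an explicit bound on the error of RGD for strongly convex functions.

The shortest route to this bound that we know from the literature is the analysis of Boyd and Vandenberghe [4, Section 9.3.1], adapted to a relaxed step. Write $g$ for the gradient at the current point $x$, and $m,M$ for the bounds on the Hessian over the initial sublevel set $S$. Written in full, that route has four parts:

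(a) A quadratic minorant gives Polyak's inequality $\|g\|^2\ge 2m(f(x)-f^*)$; see [10] and [8].

(b) A continuation argument shows that the segment from $x$ to $x-g/M$ stays in $S$. This part is left implicit in [1], but nothing is assumed about the size of the Hessian outside $S$.

(c) A quadratic majorant on that segment shows that all steps up to $1/M$ pass the test.

(d) Convexity transfers the decrease from the accepted step to the relaxed one, which may be longer than $1/M$.

Our aim is to shorten this route by starting from its last part. The steps that pass the test form an interval. Its right endpoint gives a point of $S$ automatically, and the test is an equality there, so Taylor's formula can be solved for the endpoint. Part (b) disappears, part (c) becomes one scalar equation, and (a) is read from the same formula.

The ingredients are known. The point where the graph meets the Armijo line is used by Nocedal and Wright [9, Lemma 3.1] to construct Wolfe steps. The closest work is that of Fridovich-Keil and Recht [7, Section 5.1], who use this point to analyse unrelaxed searches, with Armijo parameter $1/2$ and global curvature bounds. Cavalcanti, Lessard and Wilson [6, Proposition 1] record that, for a convex function, shortening an accepted step preserves the test. Our contribution is the arrangement of these ideas, and none of the results just cited is assumed. With global Hessian bounds, part (b) is unnecessary and the saving is small. The gain is under the local hypothesis of [1], and in treating both algorithms at once.

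The bound for RGD is proved in Section 2, and Section 3 deduces the result for NA. Section 4 contains the two examples that delimit the companion statements of [1].

## 2. Convergence of the Relaxed Gradient Descent Method

We study the problem
$$\min f(x), \tag{1}$$
where $f:R^n\to R$ is convex and twice continuously differentiable. Fix $x_0$, and put $f^*=\inf f$ and $S=\{x: f(x)\le f(x_0)\}$. As in [1], *strong convexity* means that, for some constants $0<m\le M$,
$$mI\le\nabla^2f(x)\le MI\qquad\text{for all }x\in S. \tag{2}$$
These assumptions hold throughout. Norms are Euclidean, and $g_k=\nabla f(x_k)$.

Fix $0<\alpha<1/2$ and $0<s<1$. At a point $x$ with gradient $g$, *backtracking from* $\bar t>0$ returns the first of the numbers $t=\bar t,\ s\bar t,\ s^2\bar t,\dots$ that satisfies
$$f(x-tg)\le f(x)-\alpha t\|g\|^2. \tag{3}$$

**Algorithm RGD** [1]

*Step 1.* Begin at $x_0$, with $k=0$.

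*Step 2.* If $g_k=0$, stop. Otherwise find $t_k$ by backtracking from $\bar t=1$.

*Step 3.* Choose $\theta_k\in(0,1]$, put $x_{k+1}=x_k-\theta_kt_kg_k$, increase $k$ by one and return to Step 2.

An algorithm that stops has found a minimizer. In asymptotic statements we then regard the sequence as constant.

**Example 1.** Hypothesis (2) gives no quadratic majorant at a rejected trial point. Take $f(x)=2x^2+\max\{0,-x-1\}^3$ and $x_0=1$, so that $S=[-1,1]$ and $m=M=4$. With $s=1/4$, the only rejected trial point is $-3$. There $f$ equals $26$, while $f(x_0)-t\|g_0\|^2+\frac M2t^2\|g_0\|^2$ equals $18$. The familiar shortcut of applying the majorant to the last rejected step is therefore unavailable.

The main result is the following, which is Theorem 2 of [1].

**Theorem 1.** *Under (2), for every choice of $\theta_k\in(0,1]$, RGD is well defined and*
$$f(x_k)-f^*\le\Big(\prod_{i=0}^{k-1}c_i\Big)(f(x_0)-f^*),\qquad c_i=1-\min\{2m\alpha\theta_i,\ 2m\alpha\theta_is/M\}\in(0,1). \tag{4}$$

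**Proof.** Let $x\in S$ and $g=\nabla f(x)$. Since $S$ is convex, Taylor's formula gives, for each $y\in S$, a number $q\in[m,M]$ such that
$$f(x)-f(y)=-g^T(y-x)-\frac q2\|y-x\|^2=\frac{\|g\|^2-\|g+q(y-x)\|^2}{2q}. \tag{5}$$
The last expression is at most $\|g\|^2/(2m)$. Hence $f^*$ is finite and $\|g\|^2\ge2m(f(x)-f^*)$.

Suppose $g\ne0$. The convex function $t\mapsto f(x-tg)-f(x)+\alpha t\|g\|^2$ starts from zero with negative slope, and it tends to $+\infty$ because $f\ge f^*$. So the steps $t\ge0$ satisfying (3) form an interval $[0,\tau]$, with $\tau>0$ and equality at $\tau$. In particular $y=x-\tau g$ lies in $S$. At this point (5) reads $\alpha\tau=\tau-q\tau^2/2$, that is,
$$\tau=\frac{2(1-\alpha)}{q}\ge\frac1M. \tag{6}$$

Backtracking stops on entering $[0,\tau]$, so it returns a step $t\ge\min\{\bar t,s/M\}$. For $\theta\in(0,1]$ the step $\theta t$ lies in the same interval. Therefore $x-\theta tg\in S$ and
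$$f(x-\theta tg)-f^*\le f(x)-f^*-\alpha\theta t\|g\|^2\le(1-2m\alpha\theta t)(f(x)-f^*). \tag{7}$$
Taking $\bar t=1$ and iterating gives (4), where $c_i>0$ because $2\alpha\theta_i sm/M<1$. ■

The proof also applies when $f$ is defined on an open convex domain, is $+\infty$ outside it, and $S$ is closed. Indeed, if $\tau$ is the supremum of the steps satisfying (3), closedness puts $x-\tau g$ in $S$, and continuity near that point gives the equality. Also, keeping the factor $2(1-\alpha)$ in (6) improves $s/M$ to $2(1-\alpha)s/M$ in (4).

We next record what (4) means for the iterates, including the exact line search that [1] also allows.

**Theorem 2.** *Under (2), $f$ has a unique minimizer $x^*$. Put $\rho=2m\alpha\min\{1,s/M\}$ for RGD with backtracking, and $\rho=m/M$ if $t_k$ is instead found by exact line search. Then*
$$\frac m2\|x_k-x^*\|^2\le f(x_k)-f^*\le\exp\Big(-\rho\sum_{i<k}\theta_i\Big)(f(x_0)-f^*). \tag{8}$$
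*Consequently:*

*(i) $x_k\to x^*$ if $\sum\theta_i=\infty$, and in particular if $(\theta_i)$ has an accumulation point in $(0,1)$.*

*(ii) The convergence is R-linear if $\liminf k^{-1}\sum_{i<k}\theta_i>0$.*

*(iii) If the $\theta_i$ are independent and uniform on $(0,1)$, then almost surely $\limsup\,(f(x_k)-f^*)^{1/k}\le e^{-\rho/2}$.*

**Proof.** For $x=x_0$ the left side of (5) is nonnegative, so $\|y-x_0\|\le2\|g_0\|/m$ on $S$. Thus $S$ is compact, and both $x^*$ and the exact steps exist. For $x=x^*$, (5) gives uniqueness and the first inequality in (8).

In both cases we have
$$f(x_{k+1})-f^*\le(1-\rho\theta_k)(f(x_k)-f^*).$$
For backtracking this follows from (7). For exact search, the derivation of (6) remains valid with $\alpha=1/2$, and it exhibits a step that lowers $f$ by at least $\|g_k\|^2/(2M)\ge\rho(f(x_k)-f^*)$. The exact step does at least as well, and by convexity the relaxed step retains at least the fraction $\theta_k$ of its decrease.

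Now $1-u\le e^{-u}$ gives (8), and hence (i) and (ii). The strong law of large numbers gives (iii). ■

Theorem 1 of [1] asserts linear convergence from the existence of an accumulation point in $(0,1)$ alone. By (iii), this conclusion holds almost surely for independent uniform parameters. For arbitrary sequences it is false, as Example 2 shows.

## 3. Convergence of the Algorithm with a Scalar Hessian Approximation

The second method of [1] estimates the curvature along the step just taken by
$$\gamma_{k+1}=\frac{2\,[f(x_{k+1})-f(x_k)+t_k\|g_k\|^2]}{t_k^2\|g_k\|^2}. \tag{9}$$

**Algorithm NA** [1]

*Step 1.* Begin at $x_0$, with $k=0$ and $\bar t_0=1$.

*Step 2.* If $g_k=0$, stop. Otherwise find $t_k$ by backtracking from $\bar t_k$, and put $x_{k+1}=x_k-t_kg_k$.

*Step 3.* Put $\bar t_{k+1}=1/\gamma_{k+1}$, increase $k$ by one and return to Step 2.

The original algorithm also has a correction for the case $\gamma_{k+1}<0$. The next theorem, which corresponds to Theorems 3 and 4 of [1], shows that under (2) and in exact arithmetic the correction is never used.

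**Theorem 3.** *Under (2), NA is well defined, and $m\le\gamma_{k+1}\le M$ at every iteration performed. For $k\ge1$,*
$$f(x_{k+1})-f^*\le(1-2m\alpha s/M)(f(x_k)-f^*). \tag{10}$$
*Moreover, if $p_i$ is the least positive integer with $s^{p_i}\le t_i$, then*
$$f(x_k)-f^*\le\Big(\prod_{i=0}^{k-1}\big(1-\min\{2m\alpha,\ 2m\alpha s^{p_i}\}\big)\Big)(f(x_0)-f^*). \tag{11}$$

**Proof.** Suppose $x_k\in S$, $g_k\ne0$ and $\bar t_k>0$. The proof of Theorem 1, with $\theta=1$, gives $x_{k+1}\in S$ and $t_k\ge\min\{\bar t_k,s/M\}$. The number (9) is exactly the $q$ of (5) for $x=x_k$ and $y=x_{k+1}$. It therefore lies in $[m,M]$, and $\bar t_{k+1}\ge1/M$.

By induction the algorithm is well defined, and $t_k\ge s/M$ for $k\ge1$. Inserting this in (7) gives (10). Inserting $t_i\ge s^{p_i}$ instead gives (11). The factors may be multiplied because (7) and $f(x_i)>f^*$ force them to be nonnegative. ■

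The proof in [1] writes the accepted step as $1$ or $s^{p_i}$. Our definition of $p_i$ agrees with this when the step is a positive integer power of $s$, and it also covers the other steps that NA produces. Example 3 shows that $p_i$ cannot be taken to count the reductions or the trials.

## 4. Numerical Examples

Both examples are one-dimensional and are computed exactly.

**Example 2.** $f(x)=x^2/2$, $x_0=1$.

In RGD, backtracking and exact search both return $t_k=1$, so $x_k=\prod_{i<k}(1-\theta_i)$. Let $\theta_i=1/2$ when $i\in\{0,1,4,9,\dots\}$, and $\theta_i=2^{-i}$ otherwise. Then $1/2$ is an accumulation point of $(\theta_i)$.

At most $\sqrt k+1$ of the indices below $k$ are squares, and the product over the other indices is at least $1-\sum_{i\ge2}2^{-i}=1/2$. Hence $x_k\ge2^{-\sqrt k-2}$. The iterates converge by Theorem 2, but not linearly.

**Example 3.** $f(x)=5x^2$, $x_0=1$, $\alpha=1/4$, $s=1/2$.

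Here $m=M=10$, and $\tau=3/20$ at every nonzero point. NA reaches $x_2=0$ as shown in Table 1.

**Table 1.** Steps of NA in Example 3.

| $k$ | $x_k$ | $\bar t_k$ | reductions | $t_k$ | $p_k$ |
|---|---|---|---|---|---|
| 0 | $1$ | $1$ | 3 | $1/8$ | 3 |
| 1 | $-1/4$ | $1/10$ | 0 | $1/10$ | 4 |

The two factors in (11) are $3/8$ and $11/16$. If $p_k$ counted reductions they would be $3/8$ and $-4$, and if it counted trials they would be $11/16$ and $-3/2$. Either reading would give a negative upper bound for $f(x_2)-f^*$.

## 5. Conclusion

For a convex function whose Hessian lies between $mI$ and $MI$ on the initial sublevel set, the largest Armijo step is $2(1-\alpha)/q$ for some $q\in[m,M]$. Working at this step proves Andrei's bound for relaxed gradient descent without a continuation argument and without any estimate at a rejected point. The curvature estimate of the second algorithm is another value of the same Taylor coefficient, so that algorithm converges linearly by the same argument, with a uniform ratio after the first iteration.
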